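\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linktocpage,colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\key}[1]{\mathsf{key}(#1)}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\score}{score}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
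\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\title{Learnability at a Fixed Error Implies Private Learnability\\ Exactly up to a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a class of distributions can be learned from $m$ samples with total variation error $\alpha$ and failure probability $\beta$.
We show that if $\beta < (1-\alpha)^m$, then it can be learned under $(\eps,\delta)$-differential privacy with error arbitrarily close to $\alpha$ and failure probability arbitrarily close to $\beta/(1-\alpha)^m$, and that this failure probability is optimal.
If $\beta \geq (1-\alpha)^m$, we give such a class for which private learners cannot reach any error below $1$.
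This gives the sharp form of a separation of Bun, Kamath, Mouzakis, and Singhal.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

In \emph{distribution learning}, we see independent samples from an unknown member $\cD$ of a known class $\cH$, and we must approximate $\cD$ in total variation distance (see, e.g.,~\cite{DevroyeL01}).
We say that $\cH$ is \emph{$(m,\alpha,\beta)$-learnable} if this can be done from $m$ samples, with error at most $\alpha$ and failure probability at most $\beta$.

Ashtiani~\cite{Ashtiani22} conjectured that learnability always survives the additional requirement of $(\eps,\delta)$-differential privacy (DP)~\cite{DworkMNS06}.
Bun, Kamath, Mouzakis, and Singhal~\cite{BunKMS24} showed that this is false when the target error is fixed.
For a sufficiently small constant $c$, they constructed a class that is $(O(1/c^3), c, 0.1)$-learnable, although no mechanism with $\eps \le 1$ and $\delta = O(1/n)$ reaches error $c$ with probability $0.9$, whatever its sample size $n$.
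They asked whether a counterexample could be learnable to every error.
Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, and Singhal~\cite{AfzaliABKLMS26} recently showed that it cannot, and so proved the conjecture for such classes.
Their reduction makes an $m$-sample learner private with the help of a second learner whose error is a small multiple of $1/m$.

Thus some non-private guarantees have private consequences, and at least one does not carry over.
We ask for the complete picture.

\begin{question}
\label{q:main}
Given $m$, $\alpha$, and $\beta$, what can be guaranteed under $(\eps,\delta)$-DP for every $(m,\alpha,\beta)$-learnable class?
\end{question}

We determine the best failure probability at error $\alpha+o(1)$, for all values of the three parameters.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
\label{thm:informal}
Let $m \geq 1$ and $\alpha,\beta \in (0,1)$, and put $\beta^* \coloneqq \beta/(1-\alpha)^m$.
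\begin{enumerate}
    \item If $\beta^* \geq 1$, there is an $(m,\alpha,\beta)$-learnable class on which, for every $\alpha'<1$, every $(\eps,\delta)$-DP mechanism with $n$ samples reaches error $\alpha'$ with worst-case probability at most $n\alpha\delta$.
    \item If $\beta' < \beta^* < 1$, there are an $(m,\alpha,\beta)$-learnable class and an $\eta>0$ such that every $(\eps,\delta)$-DP mechanism with $n$ samples reaches error $\alpha+\eta$ with worst-case probability at most $1-\beta'+n\alpha\delta$.
    \item If $\beta^* < 1$, then for every $\eta>0$ and $\eps \le 1$, every $(m,\alpha,\beta)$-learnable class has an $(\eps,\delta)$-DP learner with error $\alpha+\eta$, failure probability $\beta^*+\eta$, and $O_{\beta,\eta}(m\log(e/\delta)/\eps)$ samples.
\end{enumerate}
\end{theorem}

The first part strengthens the theorem of~\cite{BunKMS24} in each of its parameters.
For any $\alpha$, the non-private learner reaches error $\alpha$ with probability $0.9$ from $\lceil \ln(10)/\alpha \rceil$ samples.
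A private mechanism with $\delta = o(1/n)$ cannot even reach error $0.99$ with probability $0.01$, however large $\eps$ is.
The second part shows that a separation occurs for \emph{every} triple $(m,\alpha,\beta)$, even $m=1$.
The third part shows that neither the threshold in the first part nor the probability in the second can be improved.

The formal theorem also covers classes that are known to be learnable, with some larger sample, to a smaller error $\gamma \le \alpha$.
The exact answer is then $\beta/(1-\gamma)^m$.
The setting of~\cite{BunKMS24} is $\gamma=\alpha$, and that of~\cite{AfzaliABKLMS26} is the limit $\gamma \to 0$.
For comparison, the private sampler of~\cite{AfzaliABKLMS26} gives error $\alpha$ with failure probability $\beta+64m\gamma$, which is vacuous once $m\gamma \geq 1/64$.
We show that the true loss is multiplicative in $\beta$.
We do not try to optimize the dependence of the sample size on $\beta$ and $\eta$.

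Our lower bounds keep the ``trapdoor'' idea of~\cite{BunKMS24}: rare samples, the keys, describe the rest of the distribution.
Our keys are nested sets that form a Boneh--Shaw fingerprinting code~\cite{BonehS98}.
Any one key suffices for learning, and any useful output can be traced to a key.
For the second part we add a hidden index, which a learner without a key has to guess.
A key makes the guess unnecessary but does not reveal the index, so the index cannot be extracted from the keys by private aggregation.

Our upper bound begins as in~\cite{AfzaliABKLMS26}, by running the non-private learner on privately generated synthetic data.
In our regime, most of the resulting hypotheses may be bad.
However, their law shares a component with the law of the hypotheses computed from real data, and this component has weight about $(1-\alpha)^m$ in the latter.
Hence it has failure probability at most about $\beta^*$.
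The main new step is to privately select a few synthetic hypotheses that perform as well as this component.
Ordinary hypothesis selection would multiply the error by a constant.
We avoid that loss because total variation distances to \emph{all} distributions satisfy a dimension-free uniform convergence bound.

\paragraph{Related Work.}
Fingerprinting codes were connected to privacy lower bounds by Bun, Ullman, and Vadhan~\cite{BunUV14}, and~\cite{BunKMS24} uses them through a mean estimation bound of~\cite{KamathLSU19}.
Trapdoor classes also separate learning from robust learning~\cite{BenDavidBKL23}.
We hide our index by using a uniform distribution on a random half of a set, a standard device that appears, for example, in the agnostic learning lower bound of~\cite{ChanDSS14}.
The sampler of~\cite{AfzaliABKLMS26} combines correlated sampling with a stability threshold, following~\cite{GhaziKM21,KalavasisKMV23}.
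Ours is a coupling-free variant that tolerates small overlaps, with weights modeled on those of private partition selection~\cite{DesfontainesVGM22,CohenGSS21}.
Choosing a small representative sample with the exponential mechanism goes back to Blum, Ligett, and Roth~\cite{BlumLR08}, and our uniform convergence bound is the usual margin argument for kernel classes~\cite{BartlettM02}.
Private learning from a finite list of candidates is studied in~\cite{BunKSW19,BenDavidBCKS23}.

\section{Preliminaries}
\label{sec:prelim}

\textbf{General Notation.}
We write $[n] \coloneqq \{1,\dots,n\}$.
For a finite set $B$, $\Unif(B)$ is the uniform distribution on $B$, and $\avg_B f$ is the mean of $f$ over $B$.
All domains $\cX$ are standard Borel spaces, and those in our lower bounds are countable.
The set of distributions on $\cX$ is $\Delta(\cX)$.
For measures, $P \le Q$ means that $P(B) \le Q(B)$ for all measurable $B$, and $P \wedge Q$ is the largest measure below both.
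The \emph{overlap} of two distributions is
\[
    \ov(P,Q) \coloneqq (P \wedge Q)(\cX) = 1-\TV(P,Q).
\]
On a countable domain it equals $\sum_x \min\{P(x),Q(x)\}$.
Appendix~\ref{sec:appendix} collects the standard facts that we need.

\begin{definition}[Learning]
An \emph{$(m,\alpha,\beta)$-learner} for $\cH \subseteq \Delta(\cX)$ is a possibly randomized map $\cA \colon \cX^m \to \Delta(\cX)$ such that $\bP[\TV(\cA(X),\cD) > \alpha] \le \beta$ whenever $\cD \in \cH$ and $X \sim \cD^{\otimes m}$.
It is \emph{proper} if all its outputs lie in $\cH$.
\end{definition}

\begin{definition}[Differential Privacy~\cite{DworkMNS06}]
A randomized map $M \colon \cX^n \to \cY$ is \emph{$(\eps,\delta)$-DP} if $\bP[M(X) \in B] \le e^\eps\, \bP[M(X') \in B]+\delta$ for all measurable $B \subseteq \cY$ and all $X,X'$ that differ in one record.
\end{definition}

We use freely that this property is preserved under post-processing.
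Our lower bounds apply to improper mechanisms, and to all finite $\eps \geq 0$ and $\delta \geq 0$.

\section{The Constructions and Proofs}
\label{sec:main}

Both of our classes are built from chains of sets.
A \emph{type} is a triple of integers $(K,\ell,r)$ with $\ell \geq K \geq 1$ and $r \geq 2$.
It comes with a set $U$ of $r\ell^2$ points, and with one further point $\key{W}$ for each $W \subseteq U$.
A \emph{chain} of this type is a sequence $S=(S_1,\dots,S_K)$ with
\[
    S_1 \subset S_2 \subset \dots \subset S_K \subset U, \qquad |S_i| = \ell^2+(i-1)\ell.
\]
Our hard distributions have the form
\begin{equation}
\label{eq:template}
    \cD_S = \gamma \Unif(\{\key{S_1},\dots,\key{S_K}\}) + \sigma \Unif(S_1) + Z,
\end{equation}
where $\gamma,\sigma>0$, and $Z$ is a measure of mass $1-\gamma-\sigma$ that does not depend on $S$ and gives no mass to $U$ or to any key.
Different types use disjoint finite domains, so one sample reveals the type.

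\paragraph{The first class.}
For $\gamma \in (0,1)$, the class $\cH_\gamma$ consists of the distributions~\eqref{eq:template} with $\sigma=1-\gamma$ and $Z=0$, over all chains of all types with $\ell \geq K^2/\gamma$.

\paragraph{The second class.}
Let $0<\gamma \le \alpha<1$, and let $1 \le k<L$ be integers.
Fix an integer $r \geq 2L$ and a real number $0<\tau \le \gamma/(3L)$ such that $\alpha r/(r-1)+2L\tau \le 1$.
Set
\[
    w \coloneqq \frac{(\alpha-k\tau)\,r}{r-1}, \qquad
    \sigma \coloneqq \alpha-\gamma+\frac{w}{r}, \qquad
    z \coloneqq 1-w-(L+k)\tau.
\]
Then $\sigma \geq w/r>0$ and $z \geq 0$, and
\begin{equation}
\label{eq:identities}
    \frac{w}{r}+L\tau+z = 1-\alpha, \qquad \gamma+\sigma+L\tau+z = 1.
\end{equation}
We use all types $(K,\ell,r)$ with this $r$ and with $\ell \geq 3K/\gamma$.
To the domain of each type we add a point $\star$ and disjoint sets $V_1,\dots,V_L$, each of $2\ell^2$ points.
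For each type, the class $\cH_{\gamma,\alpha,k,L}$ contains three kinds of distributions.
\begin{itemize}
    \item For a chain $S$, an index $j \in [L]$, and a set $T \subset V_j$ of size $\ell^2$, the \emph{target} $\cD_{S,j,T}$ is~\eqref{eq:template} with
    \[
        Z = \tau \Unif(T) + \tau \sum_{i \neq j} \Unif(V_i) + z \Unif(\{\star\}).
    \]
    \item For $J \subset [L]$ of size $k$, the \emph{blind guess} is
    \[
        G_J \coloneqq w \Unif(U) + 2\tau \sum_{i \in J} \Unif(V_i) + \tau \sum_{i \notin J} \Unif(V_i) + z \Unif(\{\star\}).
    \]
    \item For $W \subseteq U$ with $\ell^2 \le |W| \le \ell^2+K\ell$, the \emph{informed guess} $G^W$ has mass $\sigma/\ell^2$ at each point of $W$, mass $2\tau$ spread uniformly over each $V_i$, mass $z$ at $\star$, and its remaining mass at $\key{W}$.
    By~\eqref{eq:identities}, that remaining mass is at least $\gamma-L\tau-K/\ell \geq \gamma/3$.
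\end{itemize}
The guesses are included in the class only to make the learner proper.

\medskip

We first prove the private lower bounds for the two classes (Lemmas~\ref{lem:lb1} and~\ref{lem:lb2}), and then give their non-private learners (Lemma~\ref{lem:nonprivate}).
We then prove the matching private upper bound for arbitrary classes (Proposition~\ref{prop:upper}).
Theorem~\ref{thm:main} puts these together.

\paragraph{Lower bounds under privacy.}
Both lower bounds rest on the following lemma.
It says that a private mechanism cannot put mass on the keys, and cannot cover $S_1$ better than it would by spreading its mass evenly over $U$.
Throughout, we write $\omega \coloneqq n/\ell+2/\sqrt{\ell}$, which tends to $0$ as $\ell \to \infty$.

\begin{lemma}
\label{lem:trace}
Let $M$ be an $(\eps,\delta)$-DP mechanism that maps $n$ records to a distribution.
Fix $\zeta \in (0,1)$, a type with $\ell \geq 2n$, and $\gamma,\sigma,Z$ as in~\eqref{eq:template}.
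Let $S$ be a uniformly random chain, $X \sim \cD_S^{\otimes n}$, and $Q=M(X)$.
Except with probability at most $n\gamma\delta+n^2/K+2e^\eps K^3\omega/\zeta^2$, we have both
\begin{equation}
\label{eq:trace}
    \sum_{i \in [K]} Q(\key{S_i}) \le \zeta
    \qquad\text{and}\qquad
    \sum_{x \in S_1} \min\Big\{Q(x),\frac{\sigma}{\ell^2}\Big\} \le \frac{Q(U)}{r}+\zeta.
\end{equation}
\end{lemma}

\begin{proof}
Put $S_0=\emptyset$, $S_{K+1}=U$, and $B_i=S_{i+1}\setminus S_i$ for $0 \le i \le K$.
These blocks partition $U$, and each has at least $\ell$ points.
Define $f_Q(x) \coloneqq \min\{1,\ell^2Q(x)/\sigma\}$ for $x \in U$.
Let $\cF(Q)$ consist of $f_Q$ and the indicator functions of all $W \subseteq U$ with $Q(\key{W}) \geq \zeta/K$.
Then $|\cF(Q)| \le 1+K/\zeta \le 2K/\zeta$.
Say that $Q$ \emph{accuses} $i \in [K]$ if
\[
    |\avg_{B_{i-1}} f-\avg_{B_i} f| \geq \zeta/K \quad\text{for some } f \in \cF(Q).
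\]

We claim that $Q$ accuses some index whenever~\eqref{eq:trace} fails.
If the first inequality fails, then $\cF(Q)$ contains the indicator of some $S_i$, which is $1$ on $B_{i-1}$ and $0$ on $B_i$.
The left side of the second inequality is $\sigma \avg_{B_0} f_Q$, and $\sigma \avg_U f_Q \le Q(U)/r$.
So if the second inequality fails, then $\avg_{B_0} f_Q-\avg_U f_Q>\zeta$.
Some block then has average less than $\avg_{B_0}f_Q-\zeta$, and so two consecutive blocks have averages that differ by at least $\zeta/K$.
This proves the claim.

Fix $i \in [K]$.
Let $N_i$ be the number of copies of $\key{S_i}$ in $X$, and obtain $X^{(i)}$ by replacing each of them with a fixed point that does not depend on $S$.
Generate $X$ by first giving each record a label, independently of $S$, that says whether it comes from the $1$st, \dots, $K$th key, from $\Unif(S_1)$, or from $Z$.
Condition on the labels, on the sets $S_{i'}$ with $i' \neq i$, and on all records that are not keys.
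This determines $X^{(i)}$ and the set $B_{i-1} \cup B_i=S_{i+1}\setminus S_{i-1}$.
If $i \geq 2$, then $B_{i-1}$ is conditionally uniform among the subsets of this set of the prescribed size.
If $i=1$, it is uniform among those that contain the records drawn from $\Unif(S_1)$, because these records have the same likelihood under every such subset.
In both cases $M(X^{(i)})$ is conditionally independent of $B_{i-1}$.
Fact~\ref{fact:split}, Markov's inequality, and a union bound over $\cF(M(X^{(i)}))$ give
\[
    \bP[M(X^{(i)}) \text{ accuses } i] \le \frac{2K}{\zeta}\cdot\frac{K\omega}{\zeta}.
\]
The datasets $X$ and $X^{(i)}$ are equal if $N_i=0$, and differ in one record if $N_i=1$.
We apply the privacy guarantee for each fixed $(S,X)$ and average, obtaining
\[
    \bP[M(X) \text{ accuses } i]
    \le \frac{2e^\eps K^2\omega}{\zeta^2}+\delta\,\bP[N_i=1]+\bP[N_i \geq 2]
    \le \frac{2e^\eps K^2\omega}{\zeta^2}+\frac{n\gamma\delta}{K}+\frac{n^2}{K^2}.
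\]
Summing over $i$ completes the proof.
\end{proof}

For the first class, it remains only to take $r$ large.

\begin{lemma}
\label{lem:lb1}
For every $\alpha'<1$ and every $(\eps,\delta)$-DP mechanism $M$ on $n$ records,
\[
    \inf_{\cD \in \cH_\gamma}\ \bP_{X \sim \cD^{\otimes n},\,M}[\TV(M(X),\cD) \le \alpha'] \le n\gamma\delta.
\]
\end{lemma}

\begin{proof}
Choose $\zeta \in (0,1)$ and $r \geq 2$ with $2\zeta+1/r<1-\alpha'$.
Whenever~\eqref{eq:trace} holds, $\ov(Q,\cD_S) \le 2\zeta+1/r$, and so $\TV(Q,\cD_S)>\alpha'$.
The infimum is at most the average over the chains of any one type.
By Lemma~\ref{lem:trace}, it is therefore at most $n\gamma\delta+n^2/K+2e^\eps K^3\omega/\zeta^2$ for every $K$ and all large $\ell$.
Let $\ell \to \infty$ and then $K \to \infty$.
\end{proof}

For the second class, we show that a private mechanism has enough mass to cover only $k$ of the $L$ possible values of $j$.

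\begin{lemma}
\label{lem:lb2}
Let $\eta \coloneqq \tau/(5r)$.
For every $(\eps,\delta)$-DP mechanism $M$ on $n$ records,
\[
    \inf_{\cD \in \cH_{\gamma,\alpha,k,L}}\ \bP_{X \sim \cD^{\otimes n},\,M}[\TV(M(X),\cD) \le \alpha+\eta] \le \frac{k}{L}+n\gamma\delta.
\]
\end{lemma}

\begin{proof}
Fix a type of the class with $\ell \geq 2n$.
For a distribution $Q$, write $v_i=Q(V_i)$, and define
\begin{align*}
    \Phi_j(Q) &\coloneqq \frac{Q(U)}{r}+\min\Big\{\frac{v_j}{2},\tau\Big\}+\sum_{i \neq j}\min\{v_i,\tau\}+\min\{Q(\star),z\}, \\
    J(Q) &\coloneqq \{j \in [L] \colon \Phi_j(Q)>1-\alpha-\tau/r\}.
\end{align*}

We first show that $|J(Q)| \le k$.
Take any $I \subseteq [L]$ of size $k+1$, and average $\Phi_j(Q)$ over $j \in I$.
Substitute the bound $Q(U) \le 1-\sum_i v_i-Q(\star)$.
Each $i \in I$ then contributes
\[
    \frac{k}{k+1}\min\{v_i,\tau\}+\frac{1}{k+1}\min\Big\{\frac{v_i}{2},\tau\Big\}-\frac{v_i}{r}.
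\]
As $r \geq 2(k+1)$, this is non-decreasing for $v_i \le 2\tau$ and decreasing afterwards, so it is at most $\tau-2\tau/r$.
Each $i \notin I$ contributes $\min\{v_i,\tau\}-v_i/r \le \tau-\tau/r$, and $\star$ contributes at most $z-z/r$.
By~\eqref{eq:identities}, the average is at most
\[
    L\tau+z+\frac{1-z-(L+k+1)\tau}{r} = L\tau+z+\frac{w-\tau}{r} = 1-\alpha-\frac{\tau}{r}.
\]
Hence $I \not\subseteq J(Q)$, as required.

Now draw $S$ and $j$ uniformly and independently, and draw $T$ uniformly among the subsets of $V_j$ of size $\ell^2$.
Let $X \sim \cD_{S,j,T}^{\otimes n}$ and $Q=M(X)$.
Put $g(x) \coloneqq \min\{1,\ell^2Q(x)/\tau\}$ for $x \in V_j$.
Given $(S,j,X,Q)$, the set $T$ is uniform among the halves of $V_j$ that contain all the records in $V_j$.
By Fact~\ref{fact:split} and Markov's inequality, $\avg_T g \le \avg_{V_j} g+\eta$ except with probability at most $\omega/\eta$.
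In that case,
\begin{equation}
\label{eq:half}
    \sum_{x \in T}\min\Big\{Q(x),\frac{\tau}{\ell^2}\Big\} = \tau \avg_T g \le \min\Big\{\frac{v_j}{2},\tau\Big\}+\eta.
\end{equation}
We also apply Lemma~\ref{lem:trace} with $\zeta=\eta$, conditionally on $(j,T)$.
When~\eqref{eq:trace} and~\eqref{eq:half} both hold, we have $\ov(Q,\cD_{S,j,T}) \le \Phi_j(Q)+3\eta$.
If in addition $\TV(Q,\cD_{S,j,T}) \le \alpha+\eta$, then $\Phi_j(Q) \geq 1-\alpha-4\eta$, and so $j \in J(Q)$.

It remains to bound $\bP[j \in J(Q)]$.
Let $X'$ be drawn like $X$, but with $\Unif(V_j)$ in place of $\Unif(T)$.
Then $X'$ is independent of $j$, so $\bP[j \in J(M(X'))] \le k/L$.
Fix $S$, $j$, and the positions of the records that lie in $V_j$, and average over $T$.
In both $X$ and $X'$, these records are distinct except with probability at most $n^2/\ell^2$, and conditionally on being distinct they form a uniformly random tuple of distinct points of $V_j$.
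So the laws of $(j,X)$ and $(j,X')$ are within total variation distance $n^2/\ell^2$.
Altogether,
\[
    \bP[\TV(Q,\cD_{S,j,T}) \le \alpha+\eta]
    \le \frac{k}{L}+\frac{n^2}{\ell^2}+\frac{\omega}{\eta}+n\gamma\delta+\frac{n^2}{K}+\frac{2e^\eps K^3\omega}{\eta^2}.
\]
Let $\ell \to \infty$ and then $K \to \infty$.
\end{proof}

\paragraph{Learning without privacy.}
Without privacy, a single key is enough for either class.

\begin{lemma}
\label{lem:nonprivate}
For every $m \geq 1$:
\begin{enumerate}
    \item $\cH_\gamma$ has a proper $(m,\gamma,(1-\gamma)^m)$-learner.
    \item $\cH_{\gamma,\alpha,k,L}$ has a proper $(m,\alpha,(1-k/L)(1-\gamma)^m)$-learner, which is also an $(m,\gamma,(1-\gamma/3)^m)$-learner.
\end{enumerate}
\end{lemma}

\begin{proof}
On inputs not covered below, the learners output a fixed member of the class.

For the first class, let $\cD_S$ be the true distribution.
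Except with probability $(1-\gamma)^m$, some sample is a key, say $\key{W}$.
The learner outputs $\cD_{S'}$, where $S'$ is any chain of the same type that contains $W$.
Both $S_1$ and $S_1'$ are subsets of $W$ of size $\ell^2$, so $|S_1\setminus S_1'| \le |W|-\ell^2 \le K\ell$.
The two distributions also share $\key{W}$.
Since $\ell \geq K^2/\gamma$,
\[
    \TV(\cD_{S'},\cD_S) \le \gamma-\frac{\gamma}{K}+\frac{K}{\ell} \le \gamma.
\]

For the second class, the learner reads the type from its first sample.
If some sample is a key, say $\key{W}$, it outputs $G^W$.
Otherwise it outputs $G_J$ for a uniformly random $J$.
We consider the three kinds of true distributions in turn.

Suppose that the truth is $\cD_{S,j,T}$.
A key appears except with probability $(1-\gamma)^m$.
In that case $W \supseteq S_1$, so $G^W$ is at least as large as the truth at every point that is not a key, and the error is at most $\gamma$.
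If no key appears, then $j \in J$ with probability $k/L$.
When $j \in J$, the overlap of $G_J$ with the truth is $w/r$ on $S_1$, $\tau$ on each $V_i$, and $z$ at $\star$.
By~\eqref{eq:identities}, the error is then $\alpha$.

Suppose that the truth is $G^W$.
Its key appears except with probability at most $(1-\gamma/3)^m$, and then the error is $0$.
Otherwise the error is still at most $\alpha$, since $\ov(G_J,G^W) \geq w/r+L\tau+z$ for all $J$.

Finally, if the truth is a blind guess, then so is the output, and the error is at most $k\tau \le \gamma$.
\end{proof}

\paragraph{A matching upper bound under privacy.}
We now turn to arbitrary classes.
The first ingredient is a private way to sample from the common part of many distributions, even when that part is small.

\begin{lemma}
\label{lem:sampler}
Let $\eps \in (0,1]$ and $\delta \in (0,1)$, and let $b \geq d \coloneqq \lceil \ln(e/\delta)/\eps \rceil$ be an integer.
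There is a mechanism $\Delta(\cY)^b \to \cY \cup \{\bot\}$ that is $(\eps,\delta)$-DP, with each input distribution regarded as one record, and has the following property.
Let $\nu$ be the restriction to $\cY$ of its output law on input $(Q_1,\dots,Q_b)$.
For every distribution $P$ and all measures $R_i \le Q_i \wedge P$,
\begin{equation}
\label{eq:sampler}
    \nu \geq \frac{1}{2b}\Big(\sum_{i \in [b]} R_i-dP\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take densities $q_i$ with respect to a common dominating measure, and sort their values at each point $y$ as $q_{(1)}(y) \geq \dots \geq q_{(b)}(y)$.
Let $\nu$ have density
\[
    \sum_{j \in [b]} a_j\, q_{(j)}, \qquad\text{where } a_j \coloneqq \min\Big\{\delta e^{(j-1)\eps},\frac{1}{2b}\Big\} \text{ for } j \geq 1.
\]
The measure $\nu$ does not depend on the choice of dominating measure, and $\nu(\cY) \le 1/2$.\footnote{It also depends measurably on the input. The densities with respect to $\sum_i Q_i$ have jointly measurable versions, obtained as limits along a fixed refining sequence of finite partitions that generates the Borel sets.}
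The mechanism outputs a point according to $\nu$, and outputs $\bot$ with the remaining probability.

For privacy, consider two inputs that differ only in, say, $Q_1$, and use one dominating measure for both.
Primes refer to the second input.
Let $N(y,u) \coloneqq |\{i \colon q_i(y)>u\}|$ and $\Psi(j) \coloneqq a_1+\dots+a_j$, with $\Psi(0)=0$.
The density of $\nu$ is $\int_0^\infty \Psi(N(y,u))\,du$, and $N(y,u) \le N'(y,u)+\mathbf{1}[u<q_1(y)]$.
Since $a_1 \le \delta$ and $a_{j+1} \le e^\eps a_j$, we have $\Psi(j+1) \le e^\eps\Psi(j)+\delta$.
Therefore
\[
    \Psi(N(y,u)) \le e^\eps\Psi(N'(y,u))+\delta\,\mathbf{1}[u<q_1(y)].
\]
Integrating gives $\nu(B) \le e^\eps\nu'(B)+\delta$ for all measurable $B \subseteq \cY$.
In the same way, $\Psi(j+1) \le \Psi(j)+1/(2b)$ gives $|\nu(\cY)-\nu'(\cY)| \le 1/(2b)$.
Both inputs yield $\bot$ with probability at least $1/2$, so these two probabilities have ratio at most $1+1/b \le e^\eps$.
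This proves privacy.

For~\eqref{eq:sampler}, note that $a_j=1/(2b)$ for all $j>d$.
So the density of $2b\nu$ at any point is at least the sum of all but $d$ of the values $q_i$.
Each retained value is at least the density of its $R_i$, and each of the $d$ omitted measures $R_i$ has density at most that of $P$.
\end{proof}

The second ingredient is uniform convergence.
By Fact~\ref{fact:kernel}, there is a map $\phi$ from $\Delta(\cX)$ to the unit sphere of a Hilbert space such that $\langle\phi(P),\phi(Q)\rangle=\ov(P,Q)$.
Given $\alpha$ and $\eta>0$, define a loss for each distribution $Q$ and vector $v$ by
\[
    \lambda_v(Q) \coloneqq \min\Big\{1,\ \max\Big\{0,\ \frac{1-\alpha-\langle\phi(Q),v\rangle}{\eta}\Big\}\Big\}.
\]
For every distribution $\cD$, this satisfies
\begin{equation}
\label{eq:sandwich}
    \mathbf{1}[\TV(Q,\cD)>\alpha+\eta] \le \lambda_{\phi(\cD)}(Q) \le \mathbf{1}[\TV(Q,\cD)>\alpha].
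\end{equation}
Each supremum over $\|v\| \le 1$ below involves finitely many distributions.
It is a continuous function of their pairwise overlaps, and so it is measurable.

\begin{lemma}
\label{lem:uniform}
Let $\pi$ be any probability measure on $\Delta(\cX)$, and let $Q_1,\dots,Q_h,Q_1',\dots,Q_h'$ be independent draws from $\pi$.
Then
\[
    \bE \sup_{\|v\| \le 1} \frac{1}{h}\sum_{i \in [h]}\big(\lambda_v(Q_i)-\lambda_v(Q_i')\big) \le \frac{2}{\eta\sqrt{h}}.
\]
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_h$ be independent uniform signs.
Exchanging $Q_i$ and $Q_i'$ preserves the joint law, so we may multiply the $i$th summand by $\xi_i$.
The loss is a $(1/\eta)$-Lipschitz function of $\langle\phi(Q),v\rangle$.
By Fact~\ref{fact:contraction}, the expectation is thus at most
\[
    \frac{2}{h}\,\bE\sup_{\|v\| \le 1}\sum_i \xi_i\lambda_v(Q_i)
    \le \frac{2}{\eta h}\,\bE\Big\|\sum_i \xi_i\phi(Q_i)\Big\|
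    \le \frac{2}{\eta\sqrt{h}},
\]
where the last step uses $\bE\|\sum_i \xi_i\phi(Q_i)\|^2=h$.
\end{proof}

We can now describe and analyze the private learner.

\begin{proposition}
\label{prop:upper}
Suppose that $\cH$ has an $(m,\alpha,\beta)$-learner $\cA$ and an $(m_0,\gamma,1-s)$-learner $\cA_0$, where $\gamma<1$ and $s>0$.
Put $\rho \coloneqq (1-\gamma)^m$.
For all $\eta,\delta \in (0,1)$ and $\eps \in (0,1]$, the class $\cH$ has an $(\eps,\delta)$-DP $(n,\ \alpha+\eta,\ \beta/\rho+\eta)$-learner with
\[
    n = O\Big(\frac{m_0\log(e/\delta)+m}{\eps\,\eta^6\rho^4s^2}\Big).
\]
It is proper if $\cA$ is proper.
\end{proposition}

\begin{proof}
With $d$ as in Lemma~\ref{lem:sampler}, set
\[
    \kappa \coloneqq \frac{\eta\rho}{6}, \quad
    b \coloneqq \Big\lceil\frac{d}{s\kappa}\Big\rceil, \quad
    h \coloneqq \Big\lceil\frac{4}{\eta^2\kappa^2}\Big\rceil, \quad
    \Lambda \coloneqq \Big\lceil\frac{8h}{s\rho}\Big\rceil, \quad
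    t \coloneqq \Big\lceil\frac{2h\ln\Lambda}{\eps\kappa}\Big\rceil.
\]
The learner uses $n=\Lambda b m_0+tm$ records, which satisfies the stated bound.
It has three steps.
Each run of $\cA_0$ or $\cA$ has independent randomness, and each run on real data has its own block of records.
\begin{enumerate}
    \item For each $j \in [\Lambda]$, run $\cA_0$ on $b$ blocks to get distributions $E_1,\dots,E_b$.
    Apply the mechanism of Lemma~\ref{lem:sampler}, with $\cY=\cX^m$, to $(E_1^{\otimes m},\dots,E_b^{\otimes m})$.
    Let $Y_j$ be its output, with $\bot$ replaced by a fixed element of $\cX^m$.
    Put $C_j \coloneqq \cA(Y_j)$.
    \item Run $\cA$ on $t$ further blocks to get distributions $F_1,\dots,F_t$.
    For each $I \subseteq [\Lambda]$ of size $h$, define
    \[
        \score(I) \coloneqq \sup_{\|v\| \le 1}\Big(\frac{\rho}{h}\sum_{j \in I}\lambda_v(C_j)-\frac{1}{t}\sum_{i \in [t]}\lambda_v(F_i)\Big).
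    \]
    \item Draw $\widehat I$ with probability proportional to $\exp(-\eps t\score(\widehat I)/2)$.
    Output $\widehat\cD \coloneqq C_j$ for a uniformly random $j \in \widehat I$.
\end{enumerate}
The final output is an output of $\cA$, which gives the claim about properness.

\emph{Privacy.}
A record used in Step~1 affects one input of one call to the mechanism of Lemma~\ref{lem:sampler}, and everything after that call is post-processing.
A record used in Step~2 affects none of the $C_j$ and only one $F_i$.
It therefore changes each score by at most $1/t$, and Fact~\ref{fact:exp} applies.
Both statements hold for every fixed choice of the learners' randomness, so the whole algorithm is $(\eps,\delta)$-DP.

\emph{A common component.}
Fix the true distribution $\cD \in \cH$, and put $P=\cD^{\otimes m}$.
The $C_j$ are i.i.d., the $F_i$ are i.i.d., and the two sequences are independent.
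We claim that there is a probability measure $\pi$ on $\Delta(\cX)$ such that
\begin{equation}
\label{eq:common}
    \mathrm{Law}(F_i) \geq (\rho-\kappa)\,\pi
    \qquad\text{and}\qquad
    \mathrm{Law}(C_j) \geq \frac{s\rho}{4}\,\pi.
\end{equation}
Consider one iteration of Step~1.
Let $R_i \coloneqq (E_i\wedge\cD)^{\otimes m}$ if $\TV(E_i,\cD) \le \gamma$, and $R_i \coloneqq 0$ otherwise.
The first case has some probability $s' \geq s$, and in that case $R_i$ has mass at least $\rho$.
In both cases $R_i \le E_i^{\otimes m}\wedge P$.
So the measure $\bar R \coloneqq \bE R_i$ satisfies $\bar R \le s'P$ and has mass at least $s'\rho$.
Taking expectations in~\eqref{eq:sampler} gives $\mathrm{Law}(Y_j) \geq \frac12(\bar R-\frac{d}{b}P)$.
Let $P'$ be the positive part of the signed measure $(\bar R-\frac{d}{b}P)/s'$.
Since $\mathrm{Law}(Y_j)$ is non-negative, we get
\[
    \mathrm{Law}(Y_j) \geq \frac{s}{2}P', \qquad P \geq P', \qquad P'(\cX^m) \geq \rho-\frac{d}{bs} \geq \rho-\kappa \geq \frac{\rho}{2}.
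\]
Then~\eqref{eq:common} holds with $\pi$ the law of $\cA(Y)$ for $Y \sim P'/P'(\cX^m)$.

\emph{Some set has a small score.}
By~\eqref{eq:common}, we can generate the $C_j$ and $F_i$ as follows.
Independently mark each $C_j$ with probability $s\rho/4$ and each $F_i$ with probability $\rho-\kappa$.
Draw the marked ones from $\pi$, and the others from the corresponding residual laws.
The number of marked $C_j$ is binomial with mean at least $2h$.
By Chebyshev's inequality, it is below $h$ with probability at most $2/h \le \kappa$.
On that event we use only that all scores are at most $1$.

Otherwise, let $I^*$ consist of the indices of the first $h$ marked $C_j$.
Let $N$ be the number of marked $F_i$, and form $\lfloor N/h \rfloor$ disjoint groups $\Gamma$, each consisting of $h$ of their indices.
Put $\theta \coloneqq h\lfloor N/h\rfloor/t \le 1$.
Since the loss takes values in $[0,1]$, discarding the $F_i$ outside these groups gives
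\[
    \score(I^*) \le \max\{\rho-\theta,0\}+\frac{h}{t}\sum_{\Gamma}\ \sup_{\|v\| \le 1}\frac{1}{h}\Big(\sum_{j \in I^*}\lambda_v(C_j)-\sum_{i \in \Gamma}\lambda_v(F_i)\Big).
\]
Given the marks, Lemma~\ref{lem:uniform} bounds the expectation of the second term by $2\theta/(\eta\sqrt h) \le \kappa$.
For the first term,
\[
    \bE\max\{\rho-\theta,0\} \le \kappa+\bE\Big|\frac{N}{t}-(\rho-\kappa)\Big|+\frac{h}{t} \le \kappa+\frac{1}{2\sqrt t}+\frac{h}{t} \le 3\kappa.
\]
Hence $\bE\min_I\score(I) \le 5\kappa$.
There are at most $\Lambda^h$ sets $I$, so Fact~\ref{fact:exp} gives
\[
    \bE\score(\widehat I) \le 5\kappa+\frac{2h\ln\Lambda}{\eps t} \le 6\kappa=\eta\rho.
\]

\emph{Accuracy.}
Take $v=\phi(\cD)$ in the definition of the score.
By both sides of~\eqref{eq:sandwich},
\begin{align*}
    \rho\,\bP[\TV(\widehat\cD,\cD)>\alpha+\eta]
    &\le \bE\Big[\frac{\rho}{h}\sum_{j \in \widehat I}\lambda_v(C_j)\Big] \\
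    &\le \bE\score(\widehat I)+\frac{1}{t}\sum_{i \in [t]}\bP[\TV(F_i,\cD)>\alpha]
    \le \eta\rho+\beta.
\end{align*}
Dividing by $\rho$ completes the proof.
\end{proof}

\paragraph{The main result.}
The upper and lower bounds now meet.

\begin{theorem}
\label{thm:main}
Let $m \geq 1$, $0<\gamma \le \alpha<1$, and $\beta \in (0,1)$, and put $\beta^* \coloneqq \beta/(1-\gamma)^m$.
Call a class \emph{admissible} if it has an $(m,\alpha,\beta)$-learner and, for some $m_0$ and $s>0$, an $(m_0,\gamma,1-s)$-learner.
(If $\gamma=\alpha$, the first condition implies the second, with $m_0=m$ and $s=1-\beta$.)
\begin{enumerate}
    \item If $\beta^* \geq 1$, there is an admissible class $\cH$ such that, for all $\alpha'<1$, all $n,\eps,\delta$, and every $(\eps,\delta)$-DP mechanism $M$ on $n$ records,
    \[
        \inf_{\cD \in \cH}\ \bP_{X \sim \cD^{\otimes n},\,M}[\TV(M(X),\cD) \le \alpha'] \le n\gamma\delta.
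    \]
    \item If $0<\beta'<\beta^*<1$, there are an admissible class $\cH$ and an $\eta>0$ such that, for all $n,\eps,\delta$ and every $(\eps,\delta)$-DP mechanism $M$ on $n$ records,
    \[
        \inf_{\cD \in \cH}\ \bP_{X \sim \cD^{\otimes n},\,M}[\TV(M(X),\cD) \le \alpha+\eta] \le 1-\beta'+n\gamma\delta.
    \]
    \item If $\beta^*<1$, then for all $\eta,\delta \in (0,1)$ and $\eps \in (0,1]$, every admissible class has an $(\eps,\delta)$-DP $(n,\alpha+\eta,\beta^*+\eta)$-learner with
    \[
        n=O\Big(\frac{m_0\log(e/\delta)+m}{\eps\,\eta^6\beta^4s^2}\Big).
    \]
\end{enumerate}
The classes in the first two parts consist of finitely supported distributions on a countable domain, and their non-private learners are proper.
\end{theorem}

\begin{proof}
For the first part, take $\cH_\gamma$.
Since $\gamma \le \alpha$ and $(1-\gamma)^m \le \beta$, it is admissible by Lemma~\ref{lem:nonprivate}, and Lemma~\ref{lem:lb1} gives the bound.

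For the second part, choose integers $1 \le k<L$ with $\beta' \le 1-k/L \le \beta^*$, and take $\cH_{\gamma,\alpha,k,L}$.
Since $(1-k/L)(1-\gamma)^m \le \beta$, it is admissible by Lemma~\ref{lem:nonprivate}, and Lemma~\ref{lem:lb2} gives the bound.

The third part is Proposition~\ref{prop:upper}, because $\beta^*<1$ means that $\rho>\beta$.
\end{proof}

The theorem can be summarized in one formula.
Let $\beta_{\mathrm{DP}}(\cH,\alpha')$ be the infimum of all $\beta' \in [0,1]$ such that, for every $c>0$, the class $\cH$ has a $(1,c/n)$-DP $(n,\alpha',\beta')$-learner for some $n$.

\begin{corollary}
With the supremum taken over all admissible classes,
\[
    \sup_{\cH}\ \lim_{\eta \downarrow 0}\ \beta_{\mathrm{DP}}(\cH,\alpha+\eta) = \min\Big\{1,\ \frac{\beta}{(1-\gamma)^m}\Big\}.
\]
\end{corollary}

\begin{proof}
The limit exists by monotonicity.
The lower bound follows from the first two parts of Theorem~\ref{thm:main} by letting $c \to 0$.
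The upper bound is trivial if $\beta^* \geq 1$.
Otherwise it follows from the third part, in which $n\delta \to 0$ as $\delta \to 0$.
\end{proof}

\begin{remark}[The dependence on $\delta$]
The bound $n\gamma\delta$ in Lemma~\ref{lem:lb1} is tight to first order.
Keep each record independently with probability $\delta$, and run the learner of Lemma~\ref{lem:nonprivate} on the kept records.
This is $(0,\delta)$-DP, and it reaches error $\gamma$ on $\cH_\gamma$ with probability at least $1-(1-\gamma\delta)^n$.
\end{remark}

\begin{remark}[High confidence]
Private hypothesis selection~\cite{BunKSW19} is an $(\eps,0)$-DP algorithm with the following guarantee.
Given $\zeta>0$ and a finite list that contains a distribution within $\alpha'$ of the truth, it returns one within $(3+\zeta)\alpha'$ with any prescribed probability below $1$.
Its sample size depends only on these parameters and the length of the list.
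If $\beta^*<1$, we can apply it on fresh data to the outputs of repeated runs of our learner on disjoint data.
This gives error $3\alpha+\eta$ with arbitrarily small failure probability, for every $\eta>0$.
Now fix $\alpha<1/3$, and require success probability $0.9$ both with and without privacy, as in~\cite{BunKMS24}.
The best private error over the worst $(m,\alpha,0.1)$-learnable class is then at most $3\alpha$ for
\[
    m<\frac{\ln 10}{\ln(1/(1-\alpha))},
\]
and it equals $1$ for every other $m$.
We do not determine the exact trade-off between error and confidence for errors between $\alpha$ and $3\alpha$.
\end{remark}

\appendix

\section{Standard Facts}
\label{sec:appendix}

Four standard facts are used in Section~\ref{sec:main}.
The first says that a fixed function cannot distinguish the two sides of a random split.

\begin{fact}
\label{fact:split}
Let $V$ be a finite set, $f \colon V \to [0,1]$, and $A \subseteq V$ with $|A| \le n$.
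Let $B$ be uniform among the subsets of $V$ of a given size that contain $A$.
If $|B|$ and $|V\setminus B|$ are both at least $\ell \geq 2n$, then
\[
    \bE\,|\avg_B f-\avg_{V\setminus B} f| \le \frac{n}{\ell}+\frac{2}{\sqrt\ell}.
\]
\end{fact}

\begin{proof}
Removing $A$ from $B$ changes its average by at most $n/\ell$.
Each of $B\setminus A$ and $V\setminus B$ is a uniformly random subset of $V\setminus A$, of a fixed size at least $\ell/2$.
Their averages thus have the same mean.
Sampling without replacement does not increase the variance of an average, so each has standard deviation at most $1/\sqrt{2\ell}$.
\end{proof}

The second says that overlap is a positive semidefinite kernel (see, e.g.,~\cite{HeinB05}).

\begin{fact}
\label{fact:kernel}
There is a map $\phi$ from $\Delta(\cX)$ to the unit sphere of a real Hilbert space such that $\langle\phi(P),\phi(Q)\rangle=\ov(P,Q)$ for all $P$ and $Q$.
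\end{fact}

\begin{proof}
Finitely many distributions $P_i$ have densities $p_i$ with respect to a common measure $\mu$, and
\[
    \ov(P_i,P_j)=\int_{\cX}\int_0^\infty \mathbf{1}[u<p_i(x)]\,\mathbf{1}[u<p_j(x)]\,du\,d\mu(x).
\]
So every finite matrix of overlaps is a Gram matrix with unit diagonal.
Take $\phi$ to be the canonical map into the reproducing kernel Hilbert space of $\ov$.
\end{proof}

The third is the \emph{contraction inequality} (see~\cite[Lemma~26.9]{ShalevShwartzB14}).

\begin{fact}
\label{fact:contraction}
Let $A \subset \mathbb{R}^h$ be bounded, let $\psi \colon \mathbb{R} \to \mathbb{R}$ be $c$-Lipschitz, and let $\xi_1,\dots,\xi_h$ be independent uniform signs.
Then $\bE\sup_{a \in A}\sum_i \xi_i\psi(a_i) \le c\,\bE\sup_{a \in A}\sum_i \xi_i a_i$.
\end{fact}

The last is the guarantee of the \emph{exponential mechanism}~\cite{McSherryT07}.

\begin{fact}
\label{fact:exp}
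Suppose that each of $N$ candidates has a score that changes by at most $1/t$ when one record changes.
Selecting a candidate with probability proportional to $\exp(-\eps t\cdot\score/2)$ is $(\eps,0)$-DP.
The expected score of the selected candidate exceeds the minimum score by at most $2\ln(N)/(\eps t)$.
\end{fact}

The bound on the expectation holds because the entropy of the selected candidate is at least $\frac{\eps t}{2}(\bE\score-\min\score)$ and at most $\ln N$.

\end{document}
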